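# A Short Proof of Secure Event-Triggered Platoon Consensus under Gain Modification Attacks, with a Corrected Divergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Nikoutadbir, Torabi and Bolouki on event-triggered platoons under gain modification attacks, after two necessary corrections. The platoon has at least two followers on a connected undirected graph and uses their Riccati gain. Attacks are limited in size, duration and frequency. We retain their static trigger, their convergence rate and the form of their consensus condition. The proof reduces the nominal step to one convex scalar quadratic and handles the attack by the triangle inequality. The corrections are that the input is recomputed from the latest broadcasts at every step, as in their closed-loop equation, and that their formula for the divergence rate is replaced by any valid growth bound. We give such a bound explicitly. Examples show that the theorem is false without either correction. A counterpart for dynamic triggering follows from the same estimate.

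**Keywords:** secure consensus, vehicular platoon, event-triggered control, gain modification attack

## 1 Introduction

The vehicles of a platoon keep a common speed and fixed gaps by exchanging messages over a shared network. Event-triggered control saves messages by transmitting only when a measurement error becomes large relative to the state [2]. Dynamic triggering adds an internal variable to this test [3]. For discrete-time multiagent systems, consensus gains can be obtained by Riccati design [4, 5], and Mishra and Ishii [6] gave static and dynamic triggering rules. Nishida and Okano [7] recently studied triggering under a quadratic performance constraint.

An attacker who acts intermittently is commonly described by bounds on attack duration and frequency. De Persis and Tesi [8] used this model for denial of service, and He and Mo [9] used it for scaling attacks on event-triggered consensus. Nikoutadbir, Torabi and Bolouki [1] applied it to platoons whose controller gains are modified. Their main result, [1, Theorem 1], asserts consensus when

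$$\tau_0+\Delta^*f_0<\frac{\tilde\alpha}{\tilde\alpha+\tilde\gamma}.$$

The left side bounds the long-run fraction of time affected by attacks, while $\tilde\alpha$ and $\tilde\gamma$ are the convergence and divergence rates of a Lyapunov function. The same authors later treated dual deception attacks [10]. We have not seen the text of [10], and all comparisons here are with [1].

The first contribution of this paper is a short, self-contained proof of this criterion, under the graph and gain assumptions of [1] and with the same trigger and the same $\tilde\alpha$. The second is to show that the printed statement needs two corrections, so that it cannot be proved verbatim.

1. **The divergence rate.** The statement in [1] does not define $\tilde\gamma$. Its formula (27), labelled $\tilde\beta$, is evidently meant, but that value makes the theorem false (Example 1). We prove the theorem for every $\tilde\gamma$ with the growth property used in [1, (42)], and we exhibit one for every bounded gain modification.
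2. **The input.** The input in [1, (3)] is frozen between a vehicle's own events. The closed loop [1, (12)], which is the system analysed there, uses the latest broadcasts at every step. We treat the latter, since the former can fail even without attacks (Example 2).

The Lyapunov function and the count of affected time are those of [1], which follows [8, 9]. Completing the square is standard in Riccati design, and weighing stable against unstable time is standard for switched systems [11]. What we add is the one-step estimate of Lemma 1 and the way it is used.

Section 2 sets out the model, Section 3 proves the static and dynamic results, and Section 4 gives the examples. Section 5 concludes, and the Appendix proves Lemma 1.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\otimes$ is the Kronecker product. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$. A vector without a vehicle index is the stack of the follower vectors, and $\|x\|_P^2=x^T(I_N\otimes P)x$. Time is counted in sampling steps.

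## 2 Problem formulation and preliminaries

### 2.1 Graph Theory

Vehicle $0$ is the leader. Followers $1,\dots,N$ communicate over an unweighted graph $G$ with Laplacian $L$ and neighbor sets $\mathcal N_i$. Let $d_i=1$ if follower $i$ hears the leader and $d_i=0$ otherwise, and put $H=L+\operatorname{diag}(d_i)$.

*Assumption 1:* $N\ge2$, the graph $G$ is undirected and connected, and some $d_i$ equals $1$.

The eigenvalues of $H$ are then $0<\lambda_1\le\dots\le\lambda_N$. The Rayleigh quotient of the all-ones vector gives $\lambda_1\le1$. The vectors with entries $(1,1)$ and $(1,-1)$ on an edge of $G$, and zeros elsewhere, have Rayleigh quotients differing by $2$. Hence

$$\lambda_N\ge\lambda_1+2\ge3\lambda_1. \tag{1}$$

### 2.2 Problem Formulation

Let $x_i=[p_i,v_i]^T$, where $v_i$ is the velocity and $p_i$ is the position minus the desired offset from the leader. With sampling time $\hat T>0$,

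$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad A=\begin{bmatrix}1&\hat T\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\ \hat T\end{bmatrix},\quad u_0=0. \tag{2}$$

Consensus means that $\delta_i=x_i-x_0$ tends to $0$ for every $i$.

Follower $i$ broadcasts at instants $0=t_0^i<t_1^i<\cdots$. Let $\hat x_i(t)$ be its last broadcast state and $e_i=\hat x_i-x_i$. Its input is

$$u_i(t)=K_i(t)\hat q_i(t),\qquad \hat q_i=\sum_{j\in\mathcal N_i}(\hat x_j-\hat x_i)+d_i(x_0-\hat x_i). \tag{3}$$

Thus $\hat q=-(H\otimes I_2)(\delta+e)$.

Without attacks, $K_i(t)$ equals the gain $K=[k_p,k_v]$ of [1], designed as follows. Let $m$ be the mean of the smallest positive and the largest Laplacian eigenvalues of the graph that includes the leader. Take $\xi\in(0,1)$, a matrix $P>0$ and numbers $W_1,W_2>0$ such that, with $b=B^TPB$,

$$|m-\lambda_i|<\xi m\quad(1\le i\le N), \tag{4}$$

$$W:=P-A^TPA+(1-\xi^2)\frac{A^TPBB^TPA}{b}\ge(W_1+W_2)I_2, \tag{5}$$

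and set

$$K=\frac{B^TPA}{mb}. \tag{6}$$

In [1], $W$ is treated as a scalar equal to $W_1+W_2$, and (5) is the matrix form of this convention. The first diagonal entry of $W$ is $(1-\xi^2)m^2bk_p^2$, so $k_p\ne0$.

When every vehicle uses $K$, the error at the next step is

$$\delta^+=(I_N\otimes A)\delta-(H\otimes BK)(\delta+e). \tag{7}$$

### 2.3 Attack Model

Attacks occupy disjoint intervals $[h_j,h_j+\tau_j)$ and may target any set of followers. If follower $i$ is attacked at $t_k^i$, its gain on $[t_k^i,t_{k+1}^i)$ is arbitrary subject to $\|K_i(t)-K\|\le g$, where $g>0$ is fixed. Otherwise its gain on that interval is $K$. This includes the modification $K_g=K+[0,\tilde g_v]$ of [1].

A step is *affected* if some gain differs from $K$, and *safe* otherwise. At a safe step, $\delta(t+1)=\delta^+$. At an affected step the input vector changes by at most $g\|\hat q\|$, so

$$\|\delta(t+1)\|_P\le\|\delta^+\|_P+g\sqrt b\,\|\hat q\|. \tag{8}$$

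*Assumption 2 (Attack Duration):* The total attack time in $[t_0,t)$ is at most $\zeta_0+\tau_0(t-t_0)$, where $\zeta_0\ge0$ and $0<\tau_0<1$.

*Assumption 3 (Attack Frequency):* At most $\mathcal F_0+f_0(t-t_0)$ attacks start in $[t_0,t)$, where $\mathcal F_0\ge0$ and $f_0>0$.

Let $\Delta^*<\infty$ be the largest length $t_{k+1}^i-t_k^i$ of an interval at whose start vehicle $i$ is attacked. If $t'$ and $t''$ are the first and last sampling instants of one attack before time $t$, the steps before $t$ that it affects lie in $[t',t''+\Delta^*)$. Summing over attacks, the number $n(t)$ of affected steps in $[0,t)$ satisfies

$$n(t)\le\zeta_0+\Delta^*\mathcal F_0+(\tau_0+\Delta^*f_0)t. \tag{9}$$

## 3 Event-triggered secure control

### 3.1 Static event-triggered consensus under sequential attacks

Define

$$M_2=(I_N\otimes BK)^T(I_N\otimes P)(I_N\otimes A-H\otimes BK)-W_1H^{-1}\otimes I_2,$$

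$$M_3=(H\otimes BK)^T(I_N\otimes P)(I_N\otimes 2A-H\otimes BK)-W_1I_{2N}.$$

Both matrices are symmetric by (6). Take positive numbers

$$s_1=W_1\lambda_N^{-2},\qquad s_2\ge\|M_2\|,\qquad s_3\ge\lambda_{\max}(M_3). \tag{10}$$

The definitions [1, (22)–(24)] mix scalars and matrices. Our reading (10) admits every positive $s_2,s_3$ for which the estimates preceding [1, (31)] hold.

Fix $0<\partial<1$ and $0<\beta<s_1/s_2$. Follower $i$ broadcasts when

$$\|e_i\|^2\ge\sigma^2\|\hat q_i\|^2,\qquad \sigma=\sqrt{\frac{\partial(s_1-\beta s_2)}{s_2/\beta+s_3}}. \tag{11}$$

The vehicles test simultaneously. A broadcast changes the neighbors' $\hat q_i$, so those that have not yet broadcast repeat the test, for at most $N$ rounds per step. A broadcast resets $e_i$ to zero. Therefore $\|e\|\le\sigma\|\hat q\|$ when the inputs are computed, as is also required in [1].

**Lemma 1.** *Suppose Assumption 1, (4)–(6) and (10) hold. Put $a_1=s_2-W_1/\lambda_N$ and $a_2=s_3+W_1$. Then $a_1\ge0$, and for all $\delta,e$, with $r=\lambda_N\|\delta+e\|$,*

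$$\|\delta^+\|_P^2-\|\delta\|_P^2\le-(W_1+W_2)\|\delta\|^2+2a_1\|e\|r+a_2\|e\|^2. \tag{12}$$

The proof is in the Appendix.

Let $V(t)=\|\delta(t)\|_P^2$ and

$$\ell=\lambda_N^{-1}-\sigma,\qquad \kappa=\frac{(1-\partial)(s_1-\beta s_2)}{\ell^2},\qquad \tilde\alpha=\frac{\kappa+W_2}{\lambda_{\max}(P)}. \tag{13}$$

This $\tilde\alpha$ is the rate printed in [1, (26)].

**Theorem 1.** *Consider the platoon (2)–(3) under Assumptions 1–3, with the design (4)–(6), the trigger (10)–(11) and the attacks of Section 2.3. Then $\ell>0$ and $0<\tilde\alpha\le1$. Let $\tilde\gamma>-\tilde\alpha$ be any number such that $V(t+1)\le(1+\tilde\gamma)V(t)$ at affected steps. One such number is always*

$$\tilde\gamma=\left(\sqrt{1-\tilde\alpha}+\frac g\ell\sqrt{\frac b{\lambda_{\min}(P)}}\right)^2-1. \tag{14}$$

*For any initial condition, the platoon reaches consensus exponentially if*

$$\tau_0+\Delta^*f_0<\frac{\tilde\alpha}{\tilde\alpha+\tilde\gamma}. \tag{15}$$

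*Proof:* Since $2\sigma\le\beta+\sigma^2/\beta$, the definition of $\sigma$ gives

$$s_1-2\sigma s_2-\sigma^2s_3\ge(1-\partial)(s_1-\beta s_2)>0.$$

As $a_1\ge0$, it follows that $2\sigma s_2<s_1\le s_2/\lambda_N$, so $\ell>0$. It also follows that

$$0<2a_1\sigma+a_2\sigma^2=W_1\ell^2-(s_1-2\sigma s_2-\sigma^2s_3)\le(W_1-\kappa)\ell^2. \tag{16}$$

We have $\|\hat q\|\le r$. The trigger therefore gives $\|e\|\le\sigma r$, and hence $\|\delta\|\ge r/\lambda_N-\|e\|\ge\ell r$. By (16), the last two terms of (12) total at most $(W_1-\kappa)\|\delta\|^2$. Thus

$$\|\delta^+\|_P^2\le V-(\kappa+W_2)\|\delta\|^2\le(1-\tilde\alpha)V. \tag{17}$$

Taking $e=0$ and $\delta\ne0$ shows that $\tilde\alpha\le1$. Inserting (17) and $\|\hat q\|\le\|\delta\|/\ell$ into (8) shows that (14) is admissible.

So $V$ is multiplied by at most $\exp(-\tilde\alpha)$ at a safe step and by at most $\exp(\tilde\gamma)$ at an affected step. Consequently

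$$V(t)\le V(0)\exp\big(-\tilde\alpha t+(\tilde\alpha+\tilde\gamma)n(t)\big), \tag{18}$$

which decays exponentially by (9) and (15). ∎

*Remark 1:* The proof in [1] expands the Lyapunov difference in Kronecker products and changes variables from $\delta$ to $\hat q$ and back. It then repeats the estimate for the modified gain and chains the bounds over alternating intervals. Here the change of variables disappears, and the last two stages become (8) and (18). Inequality (8) also covers attacks that differ from vehicle to vehicle.

*Remark 2:* The passage from (36) to (37) in [1] inserts an upper bound for $\|\hat q\|$ into a negative term, which is not a valid step. Above, the bound $r\le\|\delta\|/\ell$ enters only positive terms. This is why Lemma 1 recovers the printed $\tilde\alpha$.

### 3.2 Dynamic event-triggered consensus under sequential attacks

In the dynamic scheme of [1], follower $i$ broadcasts when

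$$\theta_i\big(\|e_i\|^2-\sigma^2\|\hat q_i\|^2\big)>\mu_i(t). \tag{19}$$

The test is repeated within a step as before. After the broadcasts, the threshold is updated by

$$\mu_i(t+1)=(1-\rho_i)\mu_i(t)+\vartheta_i\big(\sigma^2\|\hat q_i\|^2-\|e_i\|^2\big),\qquad\mu_i(0)\ge0. \tag{20}$$

As printed, [1, Theorem 2] assumes $\vartheta<s_2/\beta+s_3<\vartheta-\theta_i\rho_i$, which no positive parameters satisfy. We prove a counterpart with its own constants, using Girard's idea [3] of adding the internal variable to the Lyapunov function. Put

$$S=s_3+\kappa+\frac{s_2-\kappa/\lambda_N}{\sigma},\qquad C=\left(\frac1{\lambda_{\min}(P)}+\max_i\frac{\vartheta_i}{S\theta_i}\right)^{1/2},$$

$$\Gamma=\min\{\tilde\alpha,\rho_1,\dots,\rho_N\},\qquad\gamma_d=\left(\sqrt{1-\Gamma}+\frac{gC\sqrt b}{\ell}\right)^2-1.$$

**Theorem 2.** *In the setting of Theorem 1, replace the static rule by (19)–(20), where $\rho_i,\vartheta_i,\theta_i>0$ and $\rho_i+\vartheta_i/\theta_i\le1$. For any initial condition, the platoon reaches consensus exponentially if $\tau_0+\Delta^*f_0<\Gamma/(\Gamma+\gamma_d)$.*

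*Proof:* If $\mu_i(t)\ge0$, then (19) fails after the broadcasts, so $\mu_i(t+1)\ge(1-\rho_i-\vartheta_i/\theta_i)\mu_i(t)\ge0$. Thus all thresholds stay nonnegative.

Write $\varepsilon=\|e\|$. We have $\|\delta\|\ge|r/\lambda_N-\varepsilon|$, and $W_1>\kappa$ by (16). Lemma 1 therefore gives

$$\|\delta^+\|_P^2-(1-\tilde\alpha)V\le\Phi(\varepsilon,r):=2a_1\varepsilon r+a_2\varepsilon^2-(W_1-\kappa)(r/\lambda_N-\varepsilon)^2.$$

The coefficient of $2\varepsilon r$ in $\Phi$ is $s_2-\kappa/\lambda_N>0$, so $S>0$. Apply $2\varepsilon r\le\varepsilon^2/\sigma+\sigma r^2$, which is an equality at $\varepsilon=\sigma r$. Since $\Phi(\sigma,1)\le0$ by (16),

$$\Phi(\varepsilon,r)\le S(\varepsilon^2-\sigma^2r^2)+\Phi(\sigma,1)r^2\le S\big(\|e\|^2-\sigma^2\|\hat q\|^2\big).$$

Let $U=V+S\sum_i\mu_i/\vartheta_i$. The last expression cancels against the update (20), leaving

$$\|\delta^+\|_P^2+S\sum_i\mu_i(t+1)/\vartheta_i\le(1-\Gamma)U(t). \tag{21}$$

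Hence $U(t+1)\le(1-\Gamma)U(t)$ at safe steps.

The trigger gives $\varepsilon\le\sigma r+(\sum_i\mu_i/\theta_i)^{1/2}$. By the Cauchy–Schwarz inequality,

$$\ell\|\hat q\|\le\ell r\le\|\delta\|+\Big(\sum_i\mu_i/\theta_i\Big)^{1/2}\le C\sqrt U.$$

Together with (8), (21) and the triangle inequality, this yields $U(t+1)\le(1+\gamma_d)U(t)$ at affected steps. So (18) holds with $U,\Gamma,\gamma_d$ in place of $V,\tilde\alpha,\tilde\gamma$. The conclusion follows from (9) and $V\le U$. ∎

## 4 Examples

Both examples apply to every platoon satisfying Assumption 1 and (4)–(6). One instance is the path $0$–$1$–$2$, for which $m=2$ and $\lambda_{1,2}=(3\mp\sqrt5)/2$, with $\hat T=1$, $\xi=0.9$, $W_1=W_2=0.02$ and

$$P=\begin{bmatrix}1&5\\5&100\end{bmatrix},\qquad W=\begin{bmatrix}0.0475&-0.0025\\-0.0025&9.9475\end{bmatrix}.$$

*Example 1 (The printed divergence rate):* Let $\tilde s_2,\tilde s_3,\tilde\sigma$ be given by (10)–(11) with $K_g=K+[0,g]$ in place of $K$. Formula [1, (27)] is

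$$\tilde\beta=-\frac{(1-\partial)(s_1-\beta\tilde s_2)(\lambda_N^{-1}-\tilde\sigma)^{-2}+W_2}{\lambda_{\max}(P)}.$$

We show that (15) with $\tilde\gamma=\tilde\beta$ does not imply consensus.

By (1), $H$ has an eigenvalue $\lambda\ne m$, with an eigenvector $\phi$. Put $F=A-\lambda BK$ and $F_g=A-\lambda BK_g$. Since $KA^{-1}B=1/m$,

$$\det F=1-\lambda/m\ne0,\qquad\det F_g=1-\lambda/m-\lambda\hat Tg.$$

Both $F-I_2$ and $F_g-I_2$ have determinant $\lambda\hat T^2k_p\ne0$. Fix $g$ so large that $|\det(FF_g)|>1$ and $\tilde s_2>s_2$. The latter is possible because $M_2$, evaluated at $K_g$, grows quadratically in $g$.

As $\beta\to0$, both $\sigma$ and $\tilde\sigma$ tend to $0$, and $\tilde\sigma^2/\sigma^2\to s_2/\tilde s_2<1$. Fix $\beta$ so small that $\beta\tilde s_2<s_1$, that $\tilde\sigma<\sigma$, and that $\sigma\lambda$ is below the smallest singular values of $F-I_2$ and $F_g-I_2$. Comparison with (13) gives $0<-\tilde\beta<\tilde\alpha$. The right side of (15) therefore exceeds $1$.

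Attack all followers on the intervals $[2j,2j+1)$, so that $\tau_0=f_0=1/2$. Let $x_0=0$ and $x(0)=\phi\otimes\omega(0)$. Suppose that all followers broadcast at time $t$ and that $x(t)=\phi\otimes\omega(t)$. Then $x(t+1)=\phi\otimes\omega(t+1)$, where $\omega(t+1)$ is $F_g\omega(t)$ for even $t$ and $F\omega(t)$ for odd $t$. At the next test,

$$\|e_i\|=|\phi_i|\,\|\omega(t+1)-\omega(t)\|\ge\sigma\lambda|\phi_i|\,\|\omega(t)\|=\sigma\|\hat q_i\|.$$

By induction, all followers broadcast at every step. Hence $\Delta^*=1$, the left side of (15) equals $1$, and (15) holds. But $FF_g$ has spectral radius greater than $1$, so $\omega(2j)=(FF_g)^j\omega(0)$ is unbounded for some $\omega(0)$.

*Example 2 (The frozen input):* Replace (3) by $u_i(t)=K\hat q_i(t_k^i)$ on $[t_k^i,t_{k+1}^i)$, keep the trigger (11), and let there be no attack. Take $x_i(0)=0$ for all followers and $x_0(0)=[-k_v,k_p]^T$. All initial inputs vanish because $Kx_0(0)=0$.

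While the followers are at rest, $e_i=0$ and $\hat q_i=d_ix_0(t)$. A follower with $d_i=1$ never triggers again, since $x_0(t)\ne0$. A follower with $d_i=0$ has zero input whether or not it triggers. So the followers stay at rest forever, while the leader moves with velocity $k_p\ne0$.

## 5 Conclusion

For the closed loop analysed in [1], the static consensus criterion holds with the printed trigger and convergence rate and with any valid divergence rate, such as (14). It follows from a one-step estimate, the triangle inequality and a count of affected steps. The same estimate gives a criterion for dynamic triggering. Neither the printed divergence rate nor the frozen input can be retained.

## 6 Appendix

### Proof of Lemma 1

Put $c=b\|K\|^2>0$. Since $B^TPA=mbK$,

$$M_2=b(mI_N-H)\otimes K^TK-W_1H^{-1}\otimes I_2,\qquad M_3=bH(2mI_N-H)\otimes K^TK-W_1I_{2N}.$$

The eigenvalues of $bK^TK$ are $0$ and $c$, so (10) says that for every $i$,

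$$W_1\le\lambda_is_2,\qquad|c\lambda_i(m-\lambda_i)-W_1|\le\lambda_is_2,\qquad c\lambda_i(2m-\lambda_i)\le a_2. \tag{22}$$

In particular $a_1\ge0$. Let $J=[\lambda_1,\max\{m,\lambda_N\}]$. At both endpoints of $J$,

$$c\lambda|m-\lambda|\le\lambda_Ns_2-W_1=\lambda_Na_1. \tag{23}$$

Indeed, this is trivial at $\lambda=m$, and it is the middle inequality of (22) at $\lambda=\lambda_N>m$. At $\lambda=\lambda_1$, (22) and (1) bound the left side by $\lambda_1s_2+W_1\le3\lambda_1s_2-W_1\le\lambda_Ns_2-W_1$.

Now let $z=(I_N\otimes K)\delta$, $\eta=(I_N\otimes K)e$ and $y=z+\eta$. The nominal input is $-Hy$. Completing the square for each vehicle with (5)–(6) gives

$$\|\delta^+\|_P^2-\|\delta\|_P^2=-\delta^T(I_N\otimes W)\delta+b\big(\|mz-Hy\|^2-\xi^2m^2\|z\|^2\big). \tag{24}$$

In an orthonormal eigenbasis of $H$, the last bracket is $\sum_i\big(\psi_i(\lambda_i)+\lambda_i(2m-\lambda_i)\eta_i^2\big)$, where

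$$\psi_i(\lambda)=\big((m-\lambda)^2-\xi^2m^2\big)z_i^2-2\lambda(m-\lambda)\eta_iy_i.$$

The coefficient of $\lambda^2$ is $z_i^2+2\eta_iy_i=y_i^2+\eta_i^2\ge0$. Thus $\psi_i$ is convex and attains its maximum over $J$ at an endpoint. There its first term is nonpositive by (4), so (23) gives $c\psi_i(\lambda_i)\le2\lambda_Na_1|\eta_iy_i|$.

By (22) and the Cauchy–Schwarz inequality, the last term of (24) is therefore at most

$$\frac{2\lambda_Na_1\|\eta\|\|y\|+a_2\|\eta\|^2}{\|K\|^2}\le2a_1\|e\|r+a_2\|e\|^2.$$

With (5), this is (12). ∎
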